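# IS THE SPARSE PATH A SHORTCUT? CYCLES AND THE COST OF CAUSAL MINIMAX LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To protect a predictor against dataset shift, causal minimax learning selects a subset of the variables whose mechanisms are stable. Liu et al. enumerate the $N_G$ graphical equivalence classes of subsets. When these are too many, they follow a sparse path instead, computed by the Lasso or by Bregman iteration. We ask: *how many subsets does the sparse path visit, and which feature of the causal graph decides this?* For linear Gaussian models with $d$ stable covariates, the worst case is governed by the number $k$ of independent cycles in the skeleton of the stable graph. If $k=0$, both paths visit at most $d+1$ subsets, even when $N_G=2^d$. The Lasso path then degrades gradually, with worst-case length $\Theta(d^2)$ for $k=1$ and $(d/k)^{\Theta(k)}$ for $1\le k\le d/20$. The Bregman path never visits a class twice, but a single cycle can make it visit $2^{d/6}$ classes. It can therefore be exponentially longer than the Lasso path that it was meant to speed up.

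## 1 INTRODUCTION

A model deployed in a new population may meet causal mechanisms that differ from those seen in training. Graph surgery (Subbaswamy et al., 2019) intervenes on the mutable variables and gives one stable predictor for each subset of the remaining covariates. Liu et al. (2023) compare these predictors by worst-case risk, and show that one subset from each *g-equivalence class* suffices.

The number $N_G$ of classes can still be exponential. For that case, Liu et al. propose an $\ell_1$-penalized min-max problem (their Sec. 3.4). They recommend Linearized Bregman Iteration (LBI) as a cheaper way to generate its candidate subsets (their Sec. E.2). They analyze enumeration in terms of the graph, but give no such analysis of its replacement.

General results do not fill this gap. The Lasso path can have $(3^d+1)/2$ pieces (Mairal & Yu, 2012), and the Bregman path has at most $2^d$ (Pesme & Flammarion, 2023). Neither statement uses a graph. We obtain the following worst-case counts over linear Gaussian models with at most $k$ independent cycles.

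| | $k=0$ | $k=1$ | $1\le k\le d/20$ |
|---|---|---|---|
| Enumeration, $N_G$ | $2^d$ | $2^d$ | $2^d$ |
| Lasso path | $d+1$ | $\Theta(d^2)$ | $(d/k)^{\Theta(k)}$ |
| Bregman path | $d+1$ | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |

**Contributions.**

1. We show that the Bregman path is itself a search through g-equivalence classes, and that both paths have linear length on polytrees.
2. We bound the Lasso path in terms of $d$ and $k$ alone, with no condition on coefficients, scaling or conditioning. The bound is optimal up to a constant factor in the exponent.
3. We show that adding one edge to a polytree can make the Bregman path exponential, while the Lasso path of the same model remains at most quadratic. The lower bound survives perturbation and extends to discrete LBI.

## 2 PRELIMINARIES AND BACKGROUND

**Problem Setup & Notations.** A DAG $G$ contains a target $Y$, stable covariates $\mathbf X_S$ with $S=\{1,\dots,d\}$, and mutable covariates $\mathbf X_M$. An environment $J$ assigns arbitrary mechanisms, possibly constant, to $\mathbf X_M$. For $A\subseteq S$, define

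$$f_A=\mathbb E[Y\mid \boldsymbol x_A,do(\boldsymbol x_M)],\qquad h^*(A)=\sup_J\mathbb E_J[(Y-f_A)^2].$$

The *stable graph* $G_S$ is the subgraph induced on $\mathbf X_S\cup\{Y\}$. Subsets $A,A'$ are g-equivalent if some $C\subseteq A\cap A'$ d-separates $Y$ from $(A\cup A')\setminus C$ in $G_S$. Liu et al. prove that this is an equivalence relation, and $N_G$ counts its classes.

The *cycle rank* $k$ is the least number of edges whose deletion turns the skeleton of $G_S$ into a forest. We call $G_S$ a *polytree* if $k=0$. Soft thresholding is written $\mathrm{sh}_w(x)=\mathrm{sign}(x)(|x|-w)_+$.

**Assumption 2.1** (Linear Stable Mechanisms). Each $V\in\mathbf X_S\cup\{Y\}$ satisfies $V=\sum_{P\in\mathrm{Pa}(V)}\omega_{VP}P+U_V$, with independent $U_V\sim\mathrm N(0,\sigma_V^2)$ and $\sigma_V>0$.

We assume this throughout. Let $(\tilde{\mathbf X},\tilde Y)$ be the value of $(\mathbf X_S,Y)$ under $do(\mathbf X_M=0)$, and put

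$$\Sigma=\mathrm{Cov}(\tilde{\mathbf X})\succ0,\qquad c=\mathrm{Cov}(\tilde{\mathbf X},\tilde Y),\qquad Q(\beta)=\mathbb E[(\tilde Y-\beta^\top\tilde{\mathbf X})^2].$$

Let $\beta^A$ minimize $Q$ among vectors supported in $A$, and let $r^A=c-\Sigma\beta^A$.

**Sparse Paths.** We apply the sparse min-max scheme to predictors $\beta^\top\boldsymbol x_S+\alpha^\top\boldsymbol x_M$. Only $\beta$ is penalized, and the optimizations over $J$ and $\alpha$ are exact. Prop. 3.1 shows that the resulting loss is $Q(\beta)$.

The *Lasso path* is

$$\hat\beta(\lambda)=\operatorname*{argmin}_\beta\ \tfrac12Q(\beta)+\lambda\|\beta\|_1,\qquad\lambda>0. \tag{1}$$

Its length $L_{\rm Lasso}$ is the number of distinct vectors $\mathrm{sign}\,\hat\beta(\lambda)$. This bounds both the number of supports and the number of linear pieces.

LBI starts from $z_0=0$ and iterates $\beta_l=\kappa\,\mathrm{sh}_1(z_l)$ and $z_{l+1}=z_l+\delta(c-\Sigma\beta_l)$. Letting $\delta\to0$ and then $\kappa\to\infty$ gives the *Bregman path*, or inverse scale space flow:

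$$\dot\rho(t)=c-\Sigma\beta(t),\qquad \rho(t)\in\partial\|\beta(t)\|_1,\qquad\rho(0)=0. \tag{2}$$

We use the following known description (Burger et al., 2013; Osher et al., 2016, Thm. 2.1). For $\Sigma\succ0$, Eq. 2 has a unique solution with $\beta$ right-continuous and $\dot\rho$ read as a right derivative. Starting from zero, $\beta$ stays constant until $\rho$ is about to leave $\partial\|\beta\|_1$. At this *breakpoint*, $\beta$ jumps to the minimizer of $Q$ over the cone $\{\beta':\rho\in\partial\|\beta'\|_1\}$.

The length $L_{\rm Breg}$ is the number of constant pieces. We call $\pm1$ the *walls* of $\rho_i$, and call $i$ *active* when $\beta_i\ne0$.

Dividing $X_i$ by $w_i>0$ preserves the graph and Assumption 2.1. It is equivalent to using the penalty $\sum_iw_i|\beta_i|$, with walls at $\pm w_i$. We describe our examples with such *weights*.

## 3 METHODOLOGY

Sec. 3.1 relates the Bregman path to g-equivalence, and Sec. 3.2 treats polytrees. Sec. 3.3 and Sec. 3.4 show how the two paths respond to cycles. All proofs are in the appendix.

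### 3.1 THE BREGMAN PATH AS A SEARCH OVER CLASSES

**Proposition 3.1.** *For every $\beta$,*

$$\min_\alpha\sup_J\mathbb E_J[(Y-\beta^\top\mathbf X_S-\alpha^\top\mathbf X_M)^2]=Q(\beta).$$

*On a piece of the Bregman path with support $A$, the predictor is exactly $f_A$. The value $h^*(A)$ strictly decreases from piece to piece. In particular, $L_{\rm Breg}\le N_G$.*

Thus enumeration and the Bregman path draw on the same candidates. In the linear model the whole stable set is optimal, and the path ends at the smallest optimal subset, $\mathrm{supp}(\Sigma^{-1}c)$. The question is how many classes it skips on the way.

### 3.2 POLYTREES

**Theorem 3.2** (No Cycles). *If $k=0$, then $L_{\rm Breg}\le d+1$ and $L_{\rm Lasso}\le d+1$. Moreover, $\hat\beta(1/t)=t^{-1}\int_0^t\beta(s)\,ds$ for all $t>0$.*

**Example 1.** Let $X_1,\dots,X_d$ be independent parents of $Y$, with distinct nonzero $|c_i|$. Then $N_G=2^d$, and both paths have length exactly $d+1$.

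The proof uses a sign lemma that holds on every DAG (Lemma C.1). It shows that all coordinates of the direction in which a path moves take their signs from a single spanning tree. On a polytree this tree is unique, so no coordinate can turn back.

### 3.3 THE LASSO PATH WITH CYCLES

**Theorem 3.3** (Lasso Complexity).

**i)** *If $k\ge1$, then $L_{\rm Lasso}\le\sum_{j<5k}\binom{2d}{j}$. If $k=1$, then $L_{\rm Lasso}\le2d^2+d+1$.*

**ii)** *For all $k,m\ge1$, some model with cycle rank $k$ and $d=(k+1)(m+3)-1$ has $L_{\rm Lasso}\ge m^{k+1}$.*

For $5k\le2d$, the upper bound is at most $(2ed/(5k))^{5k}$. Padding the examples in ii) with isolated covariates then gives the Lasso row of the table.

The upper bound holds because the sign lemma also applies to the difference between *any two* points of the Lasso path. This limits the VC dimension of the family of visited sign vectors to $O(k)$.

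### 3.4 THE BREGMAN PATH WITH ONE CYCLE

A Lasso solution is determined by its penalty, whereas $\rho(t)$ accumulates the history of the path. One cycle is enough to turn this memory into a counter.

Let $G_n$ consist of the chain $V_1\to V_2\to\cdots\to V_{2n}\to Y$, two leaf children of each $V_s$, and one further edge $V_1\to Y$. It has $d=6n$ covariates and cycle rank one.

**Theorem 3.4** (One Cycle Suffices). *For every $n\ge1$, there is a model with stable graph $G_n$ such that:*

**i)** *$L_{\rm Breg}\ge2^{d/6}$, while $L_{\rm Lasso}\le2d^2+d+1$ and the smallest optimal subset has two elements;*

**ii)** *the bound $L_{\rm Breg}\ge2^{d/6}$ holds on a neighborhood of $(\Sigma,c)$;*

**iii)** *for all sufficiently large $\kappa$, and then all sufficiently small $\delta$, the LBI iterates have at least $2^{d/6}$ distinct supports.*

By Thm. 3.2, deleting $V_1\to Y$ brings the length down to at most $d+1$ for every choice of parameters. By ii), the lower bound also holds for empirical second moments of $(\tilde{\mathbf X},\tilde Y)$, with probability tending to one as the sample size grows.

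*Remark* 3.5. Standardizing the training data does not exclude these examples. First multiply all stable covariates by a common factor so that $\Sigma_{ii}<1$. This only rescales the path parameter. Then add a mutable root with unit training variance, and choose its edge coefficients, in topological order, so that its total effect on $X_i$ is $\sqrt{1-\Sigma_{ii}}$. Every covariate now has unit training variance, and the new root changes none of $G_S$, $\Sigma$ and $c$.

## 4 CONCLUSION

On polytrees, the sparse path can save an exponential factor over enumeration. The Lasso path stays polynomial for any fixed number of cycles, whereas the Bregman path can become exponential at the first one.

These results concern exact paths in linear Gaussian models, with the inner maximization solved exactly. The lower bounds use widely separated scales, so they do not describe typical data or approximate paths. For $k\ge2$, we have placed the exponent of the Lasso path between $k+1$ and $5k-1$, and its exact value remains open.

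## APPENDIX

## A RELATED WORKS

**Complexity of regularization paths.** Mairal & Yu (2012) determine the worst case of the Lasso over all designs. Polynomial bounds are known after random perturbation (Li & Singer, 2018) and for the one-dimensional weighted fused Lasso (Bento et al., 2018). Pesme & Flammarion (2023) identify the Bregman path with the small-initialization limit of diagonal linear networks. They use the strict decrease of its loss to bound its length by $2^d$, and Prop. 3.1 combines that argument with g-equivalence. **In contrast**, our main bounds depend on the causal graph and separate the two paths on the same instance.

**Monotone paths.** Algebraic conditions for monotonicity appear in Efron et al. (2004) and Berthier (2023). Under monotonicity, the averaged Bregman path is known to equal the Lasso path (Osher et al., 2016, Thm. 3.1; Berthier, 2025). Peña (2023) shows that conditioning cannot reverse the sign of a covariance on a polytree. Thm. 3.2 is essentially a combination of these ideas. Our main results, Thm. 3.3 and Thm. 3.4, concern graphs on which monotonicity fails.

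**Borrowed techniques.** Lemma C.1 adapts the power-balance argument for electrical networks. The Lasso lower bound composes sawtooth functions, as Telgarsky (2016) does for neural networks. Rule (R) in Sec. E is the stop operator of hysteresis theory, and Sec. E.3 is a standard Moreau–Yosida argument.

## B APPENDIX FOR SEC. 3.1: PROOF FOR PROP. 3.1

Solve the stable equations with $\mathbf X_M$ treated as an input. In every environment,

$$\mathbf X_S=\tilde{\mathbf X}+\Pi\mathbf X_M,\qquad Y=\tilde Y+\pi^\top\mathbf X_M,$$

where $\Pi,\pi$ are fixed and $(\tilde{\mathbf X},\tilde Y)$ is a fixed function of the stable noises. The residual is

$$\tilde Y-\beta^\top\tilde{\mathbf X}+(\pi-\Pi^\top\beta-\alpha)^\top\mathbf X_M.$$

If $\alpha\ne\pi-\Pi^\top\beta$, constant interventions make the risk unbounded. Otherwise the risk is $Q(\beta)$ in every environment. This proves the first claim.

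By Gaussianity, $f_A=\pi^\top\boldsymbol x_M+(\beta^A)^\top(\boldsymbol x_S-\Pi\boldsymbol x_M)$. This is the predictor associated with $\beta^A$, so $h^*(A)=Q(\beta^A)$.

Consider the start of a piece with support $A$. Optimality over the cone gives $\beta=\beta^A$, and $\rho_ir_i^A\le0$ whenever $|\rho_i|=1$. Hence the piece has positive length, and $\dot\rho=r^A$ on it. It ends only when some $i\notin A$ arrives at a wall with $\rho_ir_i^A>0$. Adding a small positive multiple of $\rho_i$ to coordinate $i$ of $\beta^A$ then stays in the new cone and lowers $Q$. So $Q$ strictly decreases at every breakpoint.

The law of $(\tilde{\mathbf X},\tilde Y)$ is Markov to $G_S$, so g-equivalent subsets have the same $\beta^A$. Therefore no class occurs twice. On the last piece $r^A=0$, because $\rho$ is bounded, and so $\beta=\Sigma^{-1}c$. ∎

From now on we work with the model on $G_S$ and omit tildes.

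## C APPENDIX FOR SEC. 3.2: POLYTREES

### C.1 THE SIGN LEMMA

We may assume that $G_S$ is connected, since joining components by edges with coefficient zero changes neither the law nor $k$.

Define an undirected *split graph* $\hat G$. It has two nodes $V^+,V^-$ for each vertex $V$ of $G_S$, an edge $V^-V^+$, and an edge $P^+V^-$ for each arrow $P\to V$. It is connected and has cycle rank $k$. Its root is $o=Y^+$. Let $W$ be the skew-symmetric matrix supported on its edges with

$$W_{V^-V^+}=1,\qquad W_{P^+V^-}=\omega_{VP}.$$

For a spanning tree $T$ of $\hat G$, let $X_i^+=x_0,x_1,\dots,x_q=o$ be the path in $T$, and set

$$s_i(T)=\prod_{l<q}\mathrm{sign}\,W_{x_lx_{l+1}}.$$

**Lemma C.1.** *Let $\gamma\in\mathbb R^d$ and $u=c-\Sigma\gamma$, and suppose $u_i\gamma_i\ge0$ for all $i$. Then some spanning tree $T$ satisfies $\mathrm{sign}(u_i+\gamma_i)\in\{0,s_i(T)\}$ for all $i$.*

*Proof.* **1. Reduction.** Put $z=u+\gamma$. Then $\gamma=\Theta z$ for some $\Theta=\mathrm{diag}(\theta)$ with $\theta\in[0,1]^d$, and

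$$(I-\Theta+\Sigma\Theta)z=c.$$

This matrix is invertible for every such $\theta$. Indeed, if it annihilates $z'$, multiplying by $(\Theta z')^\top$ gives

$$\sum_i\theta_i(1-\theta_i)z_i'^2+(\Theta z')^\top\Sigma(\Theta z')=0.$$

Hence $\Theta z'=0$, and then $z'=0$. So the solution $z$ is continuous in $\theta$. The conclusion of the lemma is a closed condition on $z$, since there are finitely many trees. We may therefore assume $\theta\in(0,1)^d$, so that $\gamma_i=\frac{\theta_i}{1-\theta_i}u_i$.

**2. Local equations.** Expand $R=Y-\gamma^\top\mathbf X=\sum_Ve_VU_V$, and put $u_V=\mathrm{Cov}(V,R)$, which agrees with $u_i$ for $V=X_i$. The structural equations give

$$\sigma_V^2e_V=u_V-\sum_{P\in\mathrm{Pa}(V)}\omega_{VP}u_P,\qquad \gamma_i=-e_{X_i}+\sum_{C\in\mathrm{Ch}(X_i)}\omega_{CX_i}e_C.$$

Set $y_{V^+}=u_V$ and $y_{V^-}=e_V$. These equations say that every node $x\ne o$ satisfies

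$$\nu_xy_x=\sum_{x'}W_{xx'}y_{x'}\quad\text{for some }\nu_x>0.$$

At the root, $y_o=\mathrm{Var}(R)+\gamma^\top u>0$.

**3. The tree.** Draw an arrow from $x$ to $x'$ whenever $W_{xx'}y_xy_{x'}>0$. Let $\mathcal U$ be the set of nodes from which $o$ cannot be reached along arrows. By skew-symmetry, the terms inside $\mathcal U$ cancel, so

$$\sum_{x\in\mathcal U}\nu_xy_x^2=\sum_{x\in\mathcal U,\ x'\notin\mathcal U}W_{xx'}y_xy_{x'}\le0.$$

Thus $y=0$ on $\mathcal U$. On the other nodes, choose a tree of arrows directed to $o$, and extend it to a spanning tree $T$ of $\hat G$. Along each arrow, $\mathrm{sign}\,y_x=\mathrm{sign}\,W_{xx'}\cdot\mathrm{sign}\,y_{x'}$. Hence $\mathrm{sign}\,z_i=\mathrm{sign}\,u_i\in\{0,s_i(T)\}$. ∎

### C.2 PROOF FOR THM. 3.2

For $k=0$ the spanning tree is unique. Write $s_i=s_i(T)$. Apply Lemma C.1 to $\gamma=\beta^A$ and $u=r^A$, whose coordinatewise products vanish. For every $A$, both $\beta_i^A$ and $r_i^A$ have sign $0$ or $s_i$.

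Thus each $\rho_i$ is monotone and arrives at a wall at most once. By Sec. B, every breakpoint requires an arrival. So $L_{\rm Breg}\le d+1$.

Let $\gamma(t)=\int_0^t\beta$, so that $\rho(t)=tc-\Sigma\gamma(t)$. If $\gamma_i(t)\ne0$, its sign is $s_i$, and $\rho_i$ has already reached $s_i$ and stayed there. Hence $\rho(t)\in\partial\|\gamma(t)\|_1$. This is the optimality condition for $\hat\beta(1/t)=\gamma(t)/t$. The supports of $\gamma(t)$ are nested and its signs are fixed, so $L_{\rm Lasso}\le d+1$. ∎

## D APPENDIX FOR SEC. 3.3: THE LASSO PATH

### D.1 PROOF FOR THM. 3.3 i)

We use the Sauer–Shelah lemma (Sauer, 1972): a family of subsets of an $N$-element set that shatters no $m$-element set has at most $\sum_{j<m}\binom Nj$ members.

**1. From shattering to trees.** Put

$$\gamma(t)=t\hat\beta(1/t),\qquad u(t)=tc-\Sigma\gamma(t)\in\partial\|\gamma(t)\|_1,\qquad z(t)=u(t)+\gamma(t).$$

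The sign vector of $\gamma(t)$ is determined by which of the $2d$ tests "$z_i(t)>1$" and "$z_i(t)\ge-1$" are passed.

Suppose $m\ge1$ tests are shattered as $t$ varies. The first test on a coordinate implies the second, so the shattered tests concern a set $I$ of $m$ distinct coordinates.

Given $s\in\{\pm1\}^I$, choose $t$ passing exactly those shattered tests with $s_i=1$, and $t'$ passing exactly the others. Then $\mathrm{sign}(z_i(t)-z_i(t'))=s_i$ on $I$. The vector $(\gamma(t)-\gamma(t'))/(t-t')$ satisfies the hypothesis of Lemma C.1, because the subdifferential of $|\cdot|$ is monotone. Hence

$$\{\pm1\}^I\subseteq\{\pm s(T)|_I:\ T\text{ a spanning tree of }\hat G\}. \tag{3}$$

**2. Counting the restrictions.** Repeatedly delete degree-one nodes of $\hat G$, and call the result the *core*. Its degrees are at least two and satisfy $\sum(\deg-2)=2k-2$. So at most $2k-2$ core nodes have degree three or more. Every node of $\hat G$ has a unique nearest core node, its *foot*.

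Mark the core nodes of degree three or more, the foot of $o$, and the feet of $X_i^+$ for $i\in I$. There are $q\le m+2k-1$ marked nodes. They divide the core into $q+k-1\le m+3k-2$ segments, each with marked ends and unmarked interior.

A spanning tree omits $k$ edges. They lie in the core, and in distinct segments, since the tree is connected. The tree path between two marked nodes consists of whole intact segments. Therefore the path from $X_i^+$ to $o$ depends only on which segments are broken. Eq. 3 now gives

$$2^m\le2\binom{m+3k-2}{k}.$$

This fails for $m=5k$. For $k=1$ it reads $32\le12$. For $k\ge2$ the right side is at most $2(8e)^k<2\cdot22^k<32^k$. The Sauer–Shelah lemma proves the general bound.

**3. One cycle.** Let $k=1$ and $m=3$. The core is a cycle with at most four segments. List them in cyclic order, starting at the foot of $o$. As the broken segment moves along this list, each $s_i(T)$ changes at most once, when the break passes the foot of $X_i^+$.

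Eq. 3 would require four vectors in $\{\pm1\}^3$ that are pairwise distinct up to sign. Each of the three steps would then flip exactly one coordinate. The last vector would be the negative of the first, a contradiction. So no three tests are shattered, and

$$L_{\rm Lasso}\le1+2d+\binom{2d}2=2d^2+d+1.\qquad∎$$

### D.2 PROOF FOR THM. 3.3 ii)

**1. A sawtooth.** Put $q_1=m+1$ and $q_i=2(m+1)(-1)^{i-1}$ for $2\le i\le m$. Define

$$\phi_+=\sum_{q_i>0}q_i\,\mathrm{sh}_i,\qquad\phi_-=\sum_{q_i<0}|q_i|\,\mathrm{sh}_i,\qquad\phi=\phi_+-\phi_-.$$

For each $1\le i\le m$, $\phi$ maps $(i,i+1)$ onto $(0,m+1)$. Hence, for every $(i_1,\dots,i_{k+1})\in\{1,\dots,m\}^{k+1}$, some $t>0$ has iterates satisfying

$$\phi^{\circ(j-1)}(t)\in(i_j,i_j+1),\qquad 1\le j\le k+1. \tag{4}$$

Fix one such $t$ for each sequence.

**2. The model.** Let $Z_0=Y=U_Y$. With unit noise variances, set

$$P_j=Z_{j-1}+U_{P_j},\qquad P'_j=Z_{j-1}+U_{P'_j}\qquad(1\le j\le k+1),$$

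$$Z_j=P'_j-P_j+U_{Z_j}\qquad(1\le j\le k).$$

For $1\le j\le k+1$ and $1\le i\le m$, add a leaf $(j,i)$. It is a child of $P_j$ if $q_i>0$, and of $P'_j$ otherwise. Its edge coefficient is $1$, its noise variance is $1/(\varepsilon|q_i|)$, and its weight is $i\varepsilon^{j-1}$. The graph has cycle rank $k$ and $(k+1)(m+3)-1$ covariates.

**3. The solution.** First restrict the Lasso to the leaves. Let $\gamma=t\hat\beta(1/t)$, $R=tY-\gamma^\top\mathbf X$, and $u(V)=\mathrm{Cov}(V,R)$. The optimality condition of a leaf with parent $V$ is

$$\gamma_{(j,i)}=\varepsilon|q_i|\,\mathrm{sh}_{i\varepsilon^{j-1}}(u(V)).$$

Write $p_j=u(P_j)/\varepsilon^{j-1}$, $p'_j=u(P'_j)/\varepsilon^{j-1}$ and $\zeta_j=u(Z_j)/\varepsilon^j$. The coefficients of the leaves of $P_j$ sum to $\varepsilon^j\phi_+(p_j)$, and those of $P_j'$ sum to $\varepsilon^j\phi_-(p_j')$. Put $F_j=\phi_+(p_j)+\phi_-(p'_j)$ and $F_{k+2}=0$.

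For $j\ge1$ we have $Z_j=U_{P'_j}-U_{P_j}+U_{Z_j}$. Expanding $R$ in the noises therefore gives

$$\begin{aligned}
\zeta_0&=t-\varepsilon F_1,\\
p_j&=\zeta_{j-1}-\varepsilon\phi_+(p_j)+\varepsilon^2F_{j+1},\\
p'_j&=\zeta_{j-1}-\varepsilon\phi_-(p'_j)-\varepsilon^2F_{j+1},\\
\zeta_j&=\phi_+(p_j)-\phi_-(p'_j)-3\varepsilon F_{j+1}.
\end{aligned}$$

Let $\Omega$ be the largest absolute value of these unknowns. The functions $\phi_\pm$ are Lipschitz and vanish at zero. Reading the equations in order gives $\Omega\le C(t+\varepsilon\Omega)$, with $C$ independent of $\varepsilon\le1$. So $\Omega$ stays bounded as $\varepsilon\to0$. By induction on $j$, both $p_j$ and $p_j'$ tend to $\phi^{\circ(j-1)}(t)$.

By Eq. 4, for small $\varepsilon$ the active leaves at level $j$ are exactly $(j,1),\dots,(j,i_j)$. One $\varepsilon$ works for all the chosen values of $t$, giving $m^{k+1}$ supports.

Finally, give each non-leaf covariate $V$ a weight larger than $|u(V)|$ at these finitely many values of $t$. The restricted solutions then satisfy the optimality conditions of the full Lasso. ∎

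## E APPENDIX FOR SEC. 3.4: THE BREGMAN PATH

### E.1 CONSTRUCTION

Set

$$K=1000n,\qquad D_j=K^{4j},\qquad B_j=K^2D_j,\qquad\tau_j=10^j,$$

so that $B_{j-1}=D_j/K^2$. Each level $j=1,\dots,n$ has four leaves, with the following parameters.

| Leaf $i$ | Speed $\xi_i$ | Load $\mu_i$ | Distance $\ell_i$ |
|---|---|---|---|
| $a_j$ | $-K^3D_j$ | $-(B_j+D_j)$ | $\tau_jK^3D_j$ |
| $b_j$ | $KD_j$ | $D_j+B_{j-1}$ | $\tau_jKD_j$ |
| $a'_j$ | $-K^3D_j$ | $-(D_j+B_{j-1})$ | $3\tau_jK^3D_j$ |
| $b'_j$ | $KD_j$ | $D_j+B_{j-1}$ | $3\tau_jKD_j$ |

Put $g_i=\mu_i/\xi_i$. Then $0<g_i\le2/K$ and $\sum_ig_i<1/100$. The leaf weights are $w_i=\ell_i/2$, except that $w_i=\ell_i$ for $a_n$ and $a'_n$.

Let $\xi_{(1)}<\dots<\xi_{(2n)}$ be the distinct speeds. For $\eta>0$, define, with independent noises,

$$\begin{aligned}
V_1&\sim\mathrm N(0,1),\\
V_{s+1}&=V_s+\mathrm N\big(0,\eta(\xi_{(s+1)}-\xi_{(s)})\big),\\
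Y&=\eta^{-1}(V_{2n}-V_1)+(\xi_{(1)}-B_n)V_1+\mathrm N(0,1),\\
X_i&=V_s+\mathrm N(0,1/g_i)\qquad\text{if }\xi_i=\xi_{(s)}.
\end{aligned}$$

The graph is $G_n$, and $\Sigma^{-1}c$ has support $\{V_1,V_{2n}\}$. For leaves $i,l$,

$$c_i=\xi_i-B_n,\qquad\Sigma_{il}=1+\mathbb 1\{i=l\}/g_i+O(\eta). \tag{5}$$

For a set $A$ of leaves, define

$$\Lambda(A)=B_n+\sum_{i\in A}\mu_i,\qquad v_i(A)=\begin{cases}\beta_i^A/g_i,&i\in A,\\ r_i^A,&i\notin A.\end{cases}$$

If the $O(\eta)$ term in Eq. 5 is dropped, the normal equations give $v_i(A)=\xi_i-p$ for every leaf, where

$$p=B_n+\sum_{l\in A}\beta_l^A=\frac{\Lambda(A)}{1+\sum_{l\in A}g_l}.$$

By continuity, we can fix $\eta>0$ such that, for all leaves $i$ and all sets $A$ of leaves,

$$\big|v_i(A)-(\xi_i-\Lambda(A))\big|<1+|\Lambda(A)|/100. \tag{6}$$

Then give each chain variable a weight

$$w_{V_s}>5\tau_n\max_A|r^A_{V_s}|, \tag{7}$$

where $A$ ranges over sets of leaves. Until some chain coordinate reaches a wall, only leaves are active. So Eq. 7 shows that no chain coordinate reaches a wall during $[0,5\tau_n]$.

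On this interval, write $v_i$ and $\Lambda$ for their values at the current support. The leaves obey the following rule.

> **(R)** On any time interval where $v_i>0$, leaf $i$ is inactive and $\dot\rho_i=v_i$ until $\rho_i=w_i$. For the rest of the interval, it is active and stays at that wall. The symmetric statement holds where $v_i<0$.

To verify (R), suppose $v_i>0$. If $i$ is active, then $\beta_i=g_iv_i>0$, which forces $\rho_i=w_i$. If $i$ is inactive, then $\dot\rho_i=v_i>0$, which is impossible at the upper wall.

### E.2 PROOF FOR THM. 3.4 i) AND ii)

Call $[t_0,t_0+5\tau_j)\subseteq[0,5\tau_n)$ a *$j$-window* if:

- **(W1)** throughout the interval, $B_n$ plus the loads of the active leaves at levels above $j$ equals $B_j$;
- **(W2)** $\rho_i(t_0)=-w_i+\ell_i$ for $i=a_j,a'_j$.

The interval $[0,5\tau_n)$ is an $n$-window. For $j<n$, (W2) says that $a_j$ and $a'_j$ start at their upper walls.

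**Lemma E.1.** *Every $j$-window contains at least four breakpoints. If $j\ge2$, it contains two disjoint $(j-1)$-windows.*

*Proof.* Measure time from $t_0$ in units of $\tau_j$. The absolute loads at levels below $j$ sum to at most $2B_{j-1}$. By (W1),

$$\Lambda=B_j+\sum_{i\text{ active at level }j}\mu_i+\Delta,\qquad|\Delta|\le2D_j/K^2. \tag{8}$$

The steps below use only this bound on $\Delta$, so they hold whatever the lower levels do.

**1. The leaves $a_j,a_j'$ run down.** Throughout the window, $|\Lambda|\le2K^2D_j$. By Eq. 6, $v_i$ is within 1% of $\xi_i=-K^3D_j$ for both leaves. By (R) and (W2), $a_j$ becomes active at a time $t_1\in[0.99,1.02]$, and $a'_j$ at a time $t_3\in[2.97,3.04]$. Both then remain active.

**2. The leaves $b_j,b_j'$ are reset.** On $[0,t_1)$, neither $a_j$ nor $a_j'$ is active, so $\Lambda\ge B_j-2D_j/K^2$. By Eq. 6, $v_i\le-K^2D_j/2$ for $i=b_j,b'_j$. Their walls are at most $3\tau_jKD_j$ apart. Wherever they start, both reach their lower walls by time $6/K$ and stay there until $t_1$.

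**3. The leaves $b_j,b_j'$ run up.** On $[t_1,5)$, leaf $a_j$ is active, so $|\Lambda|\le3D_j$. By Eq. 6, $v_i$ is within 1% of $KD_j$ for $i=b_j,b_j'$. Both are therefore inactive from $t_1$ until they reach their upper walls. This happens at a time $t_2\in[1.98,2.04]$ for $b_j$, and at a time $t_4\in[3.96,4.06]$ for $b'_j$. Both then remain active.

Thus $t_1<t_2<t_3<t_4$ are breakpoints, and Eq. 8 gives the following.

| Interval | Active at level $j$ | $\Lambda-\Delta$ |
|---|---|---|
| $[t_1,t_2)$ | $a_j$ | $-D_j$ |
| $[t_2,t_3)$ | $a_j,b_j$ | $B_{j-1}$ |
| $[t_3,t_4)$ | $a_j,b_j,a'_j$ | $-D_j$ |
| $[t_4,5)$ | $a_j,b_j,a'_j,b'_j$ | $B_{j-1}$ |

Each of these intervals has length at least $0.9$.

**4. The next level is reset twice.** Let $j\ge2$. The leaves $a_{j-1},a'_{j-1}$ have speed $-D_j/K$, and their walls are at most $3\tau_{j-1}D_j/K$ apart. On the first and third intervals, Eq. 6 gives $v_i\ge D_j/2$ for both. They reach their upper walls within time $1/K$ and stay there until the interval ends. So (W2) for level $j-1$ holds at $t_2$ and at $t_4$.

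By the table, (W1) for level $j-1$ holds on the second and fourth intervals. Each is longer than $5\tau_{j-1}/\tau_j=1/2$. Hence disjoint $(j-1)$-windows begin at $t_2$ and $t_4$. ∎

By induction there are $2^{n-1}$ disjoint $1$-windows, each containing four breakpoints. Therefore $L_{\rm Breg}\ge2^{n+1}>2^{d/6}$. Together with Thm. 3.3, this proves i).

With the weights fixed, the argument used $(\Sigma,c)$ only through Eq. 6 and Eq. 7. These are finitely many strict inequalities between continuous functions of $(\Sigma,c)$. This proves ii). ∎

### E.3 PROOF FOR THM. 3.4 iii)

In a $1$-window after time $t_1$, we have $|\Lambda|\le3D_1$, while every leaf has $|\xi_i|\ge KD_1$. By Eq. 6, every $v_i$ is nonzero, so no inactive leaf rests on a wall. The chain coordinates are also strictly between their walls.

Now rescale the covariates to have unit weights. Each of the $2^{n+1}$ pieces that begin at the breakpoints counted above contains a closed subinterval of $[0,5\tau_n]$, of positive length, on which $|\rho_i|<1$ for all inactive $i$. By Prop. 3.1, these pieces have distinct supports.

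LBI is the Euler scheme for

$$\dot z=c-\Sigma\beta^\kappa,\qquad\beta^\kappa=\kappa\,\mathrm{sh}_1(z),\qquad z(0)=0.$$

Since $z-\beta^\kappa/\kappa\in\partial\|\beta^\kappa\|_1$, monotonicity of the subdifferential gives

$$\frac{d}{dt}\,\tfrac12(z-\rho)^\top\Sigma^{-1}(z-\rho)=-(z-\rho)^\top(\beta^\kappa-\beta)\le-\frac{(\beta^\kappa)^\top(\beta^\kappa-\beta)}{\kappa}\le\frac{\|\beta\|_2^2}{4\kappa}.$$

Thus $z\to\rho$ uniformly on $[0,5\tau_n]$ as $\kappa\to\infty$. Integrating the first inequality over this interval also gives $\int(\beta^\kappa)^\top(\beta^\kappa-\beta)\le0$. Consequently,

$$\int\|\beta^\kappa-\beta\|_2^2\le-\int\beta^\top(\beta^\kappa-\beta)=\int\beta^\top\Sigma^{-1}(\dot z-\dot\rho)\longrightarrow0,$$

because $\beta$ has finitely many constant pieces and $z\to\rho$ uniformly.

For large $\kappa$, each chosen subinterval therefore contains a time at which $|z_i|>1$ on the support of its piece and $|z_i|<1$ off that support. For fixed $\kappa$, the vector field is Lipschitz, so the Euler scheme converges uniformly as $\delta\to0$. These strict inequalities then hold at some LBI iterate. Hence LBI visits all $2^{n+1}$ supports. ∎
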